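\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\operatorname{be}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{LATCH: The Privacy Cost of the Retrieval Boundary in Dense Associative Memory with LSR Energy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memory with log-sum-ReLU (LSR) energy retrieves a pattern by repeatedly averaging the memories within a fixed radius of the current state. Qu and Shi identified this hard boundary as the main obstacle to differentially private retrieval. Their minimax rates, however, are also attained by a mechanism that ignores the data, so they do not show what the boundary costs. We determine this cost up to logarithmic factors whenever the dimension $d$ is at least a constant times the logarithm of the bank size. Let $m$ be the kernel mass at the query, and let $\lambda=\sqrt d/(m\eps)$ be the error of one private mean. The minimax backward error of a $T$-step trajectory is $\min\{\sqrt T\lambda,\lambda^{3/5}\}$. If the clean trajectory has a boundary margin $\gamma$ above this level, the minimax distance to that trajectory is $\min\{\sqrt T\lambda,\lambda^{3/4}\gamma^{-1/4},\lambda/\gamma\}$ retrieval radii. Both rates are attained by LATCH, a mechanism that adds hysteresis to the boundary so that every change of membership lowers an energy. In contrast, error $\lambda$ is achievable at every horizon for log-sum-exponential retrieval, and in high dimension for the LSR endpoint alone. The hard boundary thus has a polynomial privacy cost, and in high dimension this cost arises only when the path is released.
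\end{abstract}

\section{Introduction}

A dense associative memory (DAM) answers a query by descending an energy built from its stored patterns \citep{kh16,ram21}. Each state of the descent is an average of stored records. When those records are sensitive, it is natural to require that the released states satisfy differential privacy (DP) \citep{dr14}.

The log-sum-exponential (LSE) energy weights memories smoothly. The log-sum-ReLU (LSR) energy of \citet{hoo25} gives equal weight to the memories within a radius $r$ and no weight to the rest. Its retrieval rule is Epanechnikov mean shift \citep{cm02,hfs18}. \citet{qs26} initiated the study of private LSR retrieval and proposed the BRACE mechanism. They observed that a small perturbation can change the active set, and argued that LSR is therefore harder to privatize than LSE. They proved terminal and maximum-path minimax risks of order $r^2$ for a fixed horizon $T$, and of order $T^2r^2$ for exponentially large banks. These risks range over all memory distributions, including those where one record determines the answer. As a result, returning the query unchanged attains the same rates. Their work leaves open the following question:

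\textit{When many memories support a query, how accurate can private LSR retrieval be, and does the hard boundary make it less accurate than private LSE retrieval?}

Write $\lambda=\sqrt d/(m\eps)$ for the error of one private mean of $m$ points in the unit ball. Standard tools leave a polynomial gap. Adding noise at each iteration gives error $\sqrt T\lambda$ per step, private multiplicative weights \citep{hr10} gives $\lambda^{1/2}$, and the lower bound for means \citep{buv14} gives $\lambda$. Results for smooth problems do not close the gap. The rate $\lambda^{2/3}$ of \citet{aro23} concerns one stationary point of a smooth loss. The private mode estimator of \citet{ba26} uses a smooth kernel and curvature at the modes.

We close the gap with \textbf{LATCH} (\textbf{L}agged \textbf{A}ctive-set \textbf{T}racking by \textbf{C}ounted \textbf{H}ysteresis) and a matching lower bound. Up to logarithmic factors, our contributions are the following.
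\begin{enumerate}
\item The minimax backward error of the LSR trajectory is $\min\{\sqrt T\lambda,\lambda^{3/5}\}$, with no assumption on the bank other than its mass at the query. Under a margin condition we also determine the minimax rate for the maximum-path loss of \citet{qs26}.
\item In high dimension the endpoint can be released with the optimal error $\lambda$, at the computational cost of nonprivate retrieval. Terminal and maximum-path risks therefore have different orders.
\item The whole LSE trajectory can be released with error $\lambda$ per step. Together with our lower bound, this proves a polynomial separation between the two energies.
\end{enumerate}

Several of our tools are known. Hysteresis is a classical way to limit switching in control \citep{mmg92}. \citet{jai23} showed that the binary-tree mechanism \citep{dnpr10,css11} has error of order $\sqrt K$ when each record switches at most $K$ times. We also use the per-record accounting of \citet{fz21}, and we reduce vector queries to scalar queries as in \citet{fgv17}. Our lower bound composes reconstruction with fingerprinting, following \citet{buv14}; see also \citet{lt24}. The LSE upper bound is a short application of \citet{hrw13}. The main new steps are an energy bound on the total amount of switching, its use to divide the bank between two mechanisms, and a bank whose own retrieval dynamics carry out a reconstruction attack.

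\section{Preliminaries and Problem Setup}

The bank $D=(X_1,\dots,X_n)\in(\R^d)^n$ is private. The query $q$, the radius $r$ and the horizon $T$ are public. For nonempty $S\subseteq[n]$, let $\bar X_S$ be the mean of $(X_i)_{i\in S}$. Put
\[
F_D(z)=\sum_{i=1}^n\Bigl(1-\frac{\|X_i-z\|^2}{r^2}\Bigr)_+,
\qquad I(D,z)=\{i:\|X_i-z\|\le r\}.
\]
The LSR energy equals $-\log F_D$ up to an additive constant. Its update is $\Phi_D(z)=\bar X_{I(D,z)}$, with $\Phi_D(z)=z$ if $I(D,z)$ is empty. The clean trajectory is $z_0=q$, $z_t=\Phi_D(z_{t-1})$. For LSE we use the Euclidean form in \citet{hoo25} at the same inverse temperature $2/r^2$, with update
\[
\Psi_D(z)=\frac{\sum_i e^{-\|X_i-z\|^2/r^2}X_i}{\sum_i e^{-\|X_i-z\|^2/r^2}}.
\]
For memories of equal norm this is the usual softmax update.

\begin{definition}[Central differential privacy]
Two banks are neighbors if they differ in one record. A mechanism $M$ is $(\eps,\delta)$-DP if $\mathbb P\{M(D)\in O\}\le e^\eps\mathbb P\{M(D')\in O\}+\delta$ for all neighbors $D,D'$ and all measurable $O$.
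\end{definition}

Privacy is required on all banks. Accuracy is required on
\[
\cD_m=\{D:F_D(q)\ge m\},\qquad m\in\mathbb N.
\]
Throughout we assume
\[
0<\eps\le1,\qquad n\ge\max\{2,m^2\},\qquad 0<\delta\le\frac1n,\qquad
\lambda:=\frac{\sqrt d}{m\eps}\le1.
\]
The condition on $n$ does not restrict the upper bounds, since a bank can be padded with remote points. Note that $\lambda\ge1/m$ and $d\le n$.

Let $\Lambda=\log(en/\delta)$. The letters $c,C,C_0$ denote positive universal constants. A \emph{logarithmic factor} is a quantity $C\Lambda^C$. We write $a\lesssim b$ if $a$ is at most a logarithmic factor times $b$, and $a\approx b$ if $a\lesssim b\lesssim a$.

\section{Challenges in LSR-DP: Boundary Switching}

\subsection{Forward and Backward Error}

A large mass at the query does not make the clean trajectory stable, because one record can decide whether a large group enters the active set. There are two natural responses. One can ask that each released step be correct for a slightly perturbed bank. Alternatively, one can assume that the clean trajectory stays away from the boundary. We treat both.

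\begin{definition}[Backward error]
A \emph{$\gamma$-gate} at $y$ is a nonempty set $S$ with
\[
\{i:\|X_i-y\|\le(1-\gamma)r\}\subseteq S\subseteq\{i:\|X_i-y\|\le(1+\gamma)r\}.
\]
A sequence $y_{1:T}$, with $y_0=q$, is a \emph{$(\gamma,\alpha)$-path} if for every $t\le T$ some $\gamma$-gate $S_t$ at $y_{t-1}$ satisfies $\|y_t-\bar X_{S_t}\|\le\alpha r$. The backward error $\be(y_{1:T})$ is the infimum of the $\alpha$ for which $y_{1:T}$ is an $(\alpha,\alpha)$-path, truncated at $1$. The terminal backward error is $\be_T(y_T)=\inf_{y_{1:T-1}}\be(y_{1:T})$.
\end{definition}

Each step of an $(\alpha,\alpha)$-path lies within $2\alpha r$ of an exact LSR step on a bank whose memories have moved by at most $\alpha r$. This is the mixed forward--backward stability of numerical analysis \citep{hig02}, applied to each step.

\begin{definition}[Margin]
The class $\cD_{m,\gamma}$ consists of the banks in $\cD_m$ with $\bigl|\|X_i-z_{t-1}\|-r\bigr|>\gamma r$ for all $i\in[n]$ and $t\in[T]$.
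\end{definition}

\begin{proposition}[Instability and shadowing]\label{prop:shadow}
\textup{(i)} If $T\ge2$ and $m\ge3$, there are neighbors in $\cD_m$ whose endpoints $z_T$ are at least $r/2$ apart.

\textup{(ii)} Let $D\in\cD_{m,\gamma}$ and $\gamma'+\alpha\le\gamma$. Every $(\gamma',\alpha)$-path satisfies $\max_t\|y_t-z_t\|\le\alpha r$. So does every sequence with $y_0=q$ and $\max_t\|y_t-\Phi_D(y_{t-1})\|\le\alpha r$.
\end{proposition}

\subsection{Hysteresis Limits Switching}

In this subsection, in Section~\ref{sec:method} and in the proofs, we rescale so that $r=1$. Fix $0<\eta\le1/40$ and states $y_0=q,y_1,\dots$. Define $s_0\equiv0$ and
\begin{equation}\label{eq:latch}
s_t(x)=\begin{cases}
1,&\|x-y_{t-1}\|\le1+\eta,\\
0,&\|x-y_{t-1}\|>1+3\eta,\\
s_{t-1}(x),&\text{otherwise.}
\end{cases}
\end{equation}
A memory thus keeps its status until it has crossed a whole shell. Put $S_t=\{i:s_t(X_i)=1\}$, and let $N_t(x)=\sum_{u\le t}|s_u(x)-s_{u-1}(x)|$ count the switches of $x$.

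\begin{proposition}[Switching bound]\label{prop:switch}
Let $D$ be obtained from a bank in $\cD_m$ by moving each memory by at most $\eta$. Suppose that $\|y_u-\bar X_{S_u}\|\le\eta$ and $\|y_u-y_{u-1}\|>3\eta$ for $1\le u<t$. Then
\[
|S_t|\ge\frac m2(1+\eta^2)^{t-1},\qquad \sum_{i=1}^nN_t(X_i)\le\frac{|S_t|}{\eta}.
\]
\end{proposition}

The first bound allows about $\eta^{-2}$ steps. The second allows only $\eta^{-1}$ switches for each currently active memory. Our mechanism exploits this difference.

\section{Proposed Method: LATCH}\label{sec:method}

Translate so that $q=Y_0=0$. Given a tolerance $\gamma\le1/2$, set
\[
\eta=\frac\gamma{20},\qquad
T_0=\min\bigl\{T,\lceil2\eta^{-2}\log(2n)\rceil+1\bigr\},\qquad
K=\min\bigl\{T_0,\lceil(\lambda\gamma)^{-1/2}\rceil\bigr\}.
\]
Round each memory to the grid $(n\sqrt d)^{-1}\mathbb Z^d$. Replace rounded memories of norm above $2T_0+3$ by a symbol $*$ that is never active and on which all queries vanish. Let $\cX$ be the resulting finite universe, including $*$. For a function $f$ on $\cX$, write $f(D)=\sum_if(X_i)$. Round $t=1,\dots,T_0$ has five steps.

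\medskip\noindent\textbf{Step 1: Update the gate.}
Define $s_t$ by \eqref{eq:latch} from the released states $Y_0,\dots,Y_{t-1}$. Put $\phi_t(x)=(x-Y_{t-1},1)\in\R^{d+1}$. The vector $(s_t\phi_t)(D)$ holds the centered sum and the size of the active set.

\medskip\noindent\textbf{Step 2: Split by switch count.}
Set $\ell_t=s_t\mathbf 1\{N_t\le K\}$ and $h_t=s_t\mathbf 1\{N_t>K\}$. We call these the light and heavy parts. Both are functions on $\cX$ determined by the released history.

\medskip\noindent\textbf{Step 3: Estimate the light sum.}
Let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. If $t^->0$ and $\|Y_{t^--1}-Y_{t-1}\|\le4$, define
\[
\mathsf T_t(u,a)=\bigl(u+a(Y_{t^--1}-Y_{t-1}),\,a\bigr),\qquad (u,a)\in\R^d\times\R.
\]
Otherwise set $\mathsf T_t=0$. With $\widehat{\mathsf L}_0=0$ and $\ell_0\phi_0=0$, compute
\[
g_t=\ell_t\phi_t-\mathsf T_t(\ell_{t^-}\phi_{t^-}),\qquad
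\widehat{\mathsf L}_t=\mathsf T_t\widehat{\mathsf L}_{t^-}+g_t(D)+\frac{C\Lambda\sqrt K}{\eps}Z_t,
\]
where $Z_t\sim\mathcal N(0,I_{d+1})$ is fresh noise.

\medskip\noindent\textbf{Step 4: Estimate the heavy sum.}
Obtain an estimate $\widehat{\mathsf H}_t$ of $(h_t\phi_t)(D)$ from the mechanism of Lemma~\ref{lem:heavy}. Its error grows as the square root of the number of heavy memories, however often they switch.

\medskip\noindent\textbf{Step 5: Release or stop.}
Write $(\hat u,\hat a)=\widehat{\mathsf L}_t+\widehat{\mathsf H}_t$ and release
\[
Y_t=Y_{t-1}+\Pi_{\overline B_2(0,2)}\bigl(\hat u/\max\{1,\hat a\}\bigr),
\]
where $\Pi$ is Euclidean projection. If $\|Y_t-Y_{t-1}\|\le3\eta$ or $t=T_0$, stop and repeat $Y_t$ at all later times.

\begin{remark}[Origin of the exponent]
The light sum contributes error $\lambda\sqrt K$. By Proposition~\ref{prop:switch} there are at most $|S_t|/(K\eta)$ heavy memories, and they contribute $\sqrt{\lambda/(K\gamma)}$. Balancing the two terms gives $\lambda^{3/4}\gamma^{-1/4}$, which equals $\gamma$ at $\gamma=\lambda^{3/5}$.
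\end{remark}

\section{Theoretical Results}

Define
\[
\alpha_T=\min\{\sqrt T\lambda,\ \lambda^{3/5}\},\qquad
e_T(\gamma)=\min\Bigl\{\sqrt T\lambda,\ \frac{\lambda^{3/4}}{\gamma^{1/4}},\ \frac\lambda\gamma\Bigr\}.
\]
The function $e_T$ is nonincreasing, and $e_T(\alpha_T)=\alpha_T$. Below, $A$ is a sufficiently large logarithmic factor and $C_0$ is a sufficiently large constant.

\subsection{DP and Accuracy Guarantee of LATCH}

\begin{theorem}[Privacy and accuracy]\label{thm:latch}
Let $A\alpha_T\le\gamma\le1/2$. Then LATCH is $(\eps,\delta)$-DP. There is $\alpha\le\gamma/2$ with $\alpha\lesssim e_T(\gamma)$ such that, for every $D\in\cD_m$, the output is a $(\gamma/2,\alpha)$-path with probability at least $1-n^{-10}$. If $d\ge\min\{T,\gamma^{-2}\}^2$, this is achieved with $\operatorname{poly}(n,d)$ arithmetic operations per round.
\end{theorem}

\subsection{Maximum-Path and Terminal Minimax Risk}

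With infima over all $(\eps,\delta)$-DP mechanisms, define
\begin{align*}
\mathcal B^\star_{\max,T}&=\inf_M\sup_{D\in\cD_m}\E\,\be(Y_{1:T})^2,&
\mathcal R^\star_{\max,T}(\gamma)&=\inf_M\sup_{D\in\cD_{m,\gamma}}\E\max_{t\le T}\|Y_t-z_t\|^2,\\
\mathcal B^\star_{T}&=\inf_M\sup_{D\in\cD_m}\E\,\be_T(Y_T)^2,&
\mathcal R^\star_{T}(\gamma)&=\inf_M\sup_{D\in\cD_{m,\gamma}}\E\|Y_T-z_T\|^2.
\end{align*}
The next theorem is our main result.

\begin{theorem}[Maximum-path minimax rates]\label{thm:path}
Let $d\ge C_0\log n$ and $T\ge1$.

\textup{(i) No margin.}
\[
\mathcal B^\star_{\max,T}\approx\min\{T\lambda^2,\ \lambda^{6/5}\}.
\]

\textup{(ii) Margin $\gamma$.} For $A\alpha_T\le\gamma\le1/2$,
\[
\mathcal R^\star_{\max,T}(\gamma)\approx r^2\min\Bigl\{T\lambda^2,\ \frac{\lambda^{3/2}}{\sqrt\gamma},\ \frac{\lambda^2}{\gamma^2}\Bigr\}.
\]
\end{theorem}

\begin{remark}
The composition rate $\sqrt T\lambda$ is optimal for backward error until $T\approx\lambda^{-4/5}$. Beyond that point the rate stops growing. Equivalently, backward error $\alpha$ at all horizons requires mass
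\[
m\approx\frac{\sqrt d}{\eps\,\alpha^{5/3}},
\]
and this mass suffices.
\end{remark}

\begin{theorem}[Terminal minimax rates]\label{thm:terminal}
Let $d\ge C_0\log n$ and $d\ge\min\{T,\lambda^{-2}\}$. Then $\mathcal B^\star_T\approx\lambda^2$, and $\mathcal R^\star_T(\gamma)\approx r^2\lambda^2$ for $A\lambda\le\gamma\le1/2$. One mechanism, using $O(ndT)$ arithmetic operations, attains both rates.
\end{theorem}

\begin{remark}
In high dimension, Gaussian noise in the state increases the squared distance to every nearby memory by almost the same known amount. The mechanism adds this amount to the squared radius. Its noisy states then select valid active sets, even though the states themselves are much less accurate than the final answer.
\end{remark}

\subsection{Separation of LSR from LSE}

\begin{theorem}[Cost of the hard boundary]\label{thm:sep}
\textup{(i)} For every $T$, some $(\eps,\delta)$-DP mechanism satisfies
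\[
\max_{t\le T}\|Y_t-\Psi_D(Y_{t-1})\|\lesssim r\lambda
\]
with probability at least $1-n^{-10}$ on every $D\in\cD_m$. Here $Y_0=q$.

\textup{(ii)} If $d\ge C_0\log n$, then for every $(\eps,\delta)$-DP mechanism there is $D\in\cD_m$ on which, with probability at least $0.01$,
\[
\max_{t\le T}\|Y_t-\Phi_D(Y_{t-1})\|\gtrsim r\min\{\sqrt T\lambda,\lambda^{3/5}\}.
\]
\end{theorem}

\section{Conclusion and Limitation}

We determined the minimax error of private LSR trajectories at a query of mass $m$. The results confirm the view of \citet{qs26} that the hard boundary makes privacy more expensive: over long horizons it raises the error from $\lambda$ to $\lambda^{3/5}$. In high dimension this cost disappears if only the endpoint is released.

Our rates hold up to logarithmic factors, which we have not optimized, and we report no experiments. The lower bounds use designed banks, so typical banks may be easier. Outside the dimension range in Theorem~\ref{thm:latch}, Step~4 takes time exponential in $d$. We do not determine the terminal rate when $d<\min\{T,\lambda^{-2}\}$, or the rates in fixed dimension. We also do not prove an upper bound matching Theorem~\ref{thm:sep}(ii) when no tolerance is allowed in the gate.

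\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.

\appendix

\bigskip\noindent
The appendices contain all proofs. We take $r=1$. ``With high probability'' means with probability at least $1-n^{-20}$.

\section{Proofs of Propositions~\ref{prop:shadow} and~\ref{prop:switch}}

\begin{proof}[Proof of Proposition~\ref{prop:shadow}]
(i) Work on a line through $q=0$. Put $m$ memories at $0$, another $m$ at $1+1/(4m)$, one at $\pm1/2$, and the rest far away. Then $z_1=\pm1/(2m+2)$. With the minus sign, $z_1$ is a fixed point. With the plus sign, the second group enters, and $z_2=(m+3/4)/(2m+1)>1/2$ is a fixed point.

(ii) Suppose $\|y_{t-1}-z_{t-1}\|\le\alpha$. By the margin condition, $I(D,y_{t-1})$ and every $\gamma'$-gate at $y_{t-1}$ equal $I(D,z_{t-1})$. This set is nonempty: it is so for $t=1$, and the mean of points in a unit ball lies within distance $1$ of one of them. Hence $\|y_t-z_t\|\le\alpha$, and induction completes the proof.
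\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Let
\[
G(S,y)=\sum_{i\in S}\bigl((1+2\eta)^2-\|X_i-y\|^2\bigr),\qquad G_u=G(S_u,y_{u-1})\le2|S_u|.
\]
Every term of $G_1$ is at least $2\eta$. A memory originally at distance $a\le1$ from $q$ belongs to $S_1$ and contributes at least $(1+\eta)^2-(a+\eta)^2\ge1-a^2$. Thus $G_1\ge\max\{m,2\eta|S_1|\}$.

For $u<t$, moving the state gives
\begin{equation}\label{eq:move}
G(S_u,y_u)-G(S_u,y_{u-1})=|S_u|\bigl(\|\bar X_{S_u}-y_{u-1}\|^2-\|\bar X_{S_u}-y_u\|^2\bigr),
\end{equation}
which is at least $3\eta^2|S_u|$. Now replace $S_u$ by $S_{u+1}$. By \eqref{eq:latch}, each entering memory adds a term of at least $2\eta$. Each leaving memory removes a term of at most $-2\eta$. Therefore
\[
G_{u+1}\ge(1+\eta^2)G_u+2\eta\,|S_{u+1}\triangle S_u|.
\]
It follows that $G_t\ge m(1+\eta^2)^{t-1}$ and $G_t\ge2\eta\sum_iN_t(X_i)$. Both claims follow from $G_t\le2|S_t|$.
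\end{proof}

\section{Proofs for the LATCH construction}

Under the hypothesis of Theorem~\ref{thm:latch} we have $\eta\ge\lambda\ge n^{-1/2}$. Hence $T_0\le Cn\log(2n)$ and $\log|\cX|\lesssim d$. We regard Steps~3 and~4 as two interactive mechanisms, each of which receives $Y_{t-1}$ in round $t$. Their guarantees below hold for arbitrary adaptively chosen states.

\subsection{Adaptive Gaussian releases}

The following standard fact is a case of the accounting in \citet{fz21}.

\begin{lemma}\label{lem:gauss}
Suppose a mechanism releases $a_j(D)+\sigma_jZ_j$ in sequence. Here $Z_j$ is a fresh standard Gaussian vector, and the earlier messages determine the statistic $a_j$ and the scale $\sigma_j$. If
\[
\sum_j\|a_j(D)-a_j(D')\|^2/\sigma_j^2\le v:=c\eps^2/\Lambda
\]
for all neighbors and all transcripts, with $c$ small, then the mechanism is $(\eps/4,\delta/4)$-DP.
\end{lemma}

\begin{proof}
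Put $\Delta_j=(a_j(D)-a_j(D'))/\sigma_j$. Under $D$, the log likelihood ratio is $\sum_j\ip{\Delta_j}{Z_j}+\frac12\sum_j\|\Delta_j\|^2$. The $\Delta_j$ are predictable, so the exponential martingale shows that it exceeds $v/2+x$ with probability at most $e^{-x^2/(2v)}$. Take $x=\eps/8$.
\end{proof}

\subsection{The light sum}

\begin{lemma}\label{lem:light}
Step~3 is $(\eps/4,\delta/4)$-DP. With high probability, $\|\widehat{\mathsf L}_t-(\ell_t\phi_t)(D)\|\lesssim\sqrt{dK}/\eps$ for all $t\le T_0$.
\end{lemma}

\begin{proof}
If $\mathsf T_t\ne0$, then $\mathsf T_t\phi_{t^-}=\phi_t$, so $g_t=(\ell_t-\ell_{t^-})\phi_t$. If $\mathsf T_t=0$, then $g_t=\ell_t\phi_t$, and no point is active at both $t$ and $t^-$. In either case
\[
\|g_t(x)\|\le6\cdot\mathbf 1\{\ell_t(x)\ne\ell_{t^-}(x)\}.
\]
The sequence $\ell_0(x)=0,\ell_1(x),\dots$ changes at most $K+1$ times. Each time belongs to at most $J=1+\lfloor\log_2T_0\rfloor$ of the dyadic intervals $(t^-,t]$. So $\sum_t\|g_t(x)\|^2\le36(K+1)J$ for every $x$ and every transcript, and Lemma~\ref{lem:gauss} applies.

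The error at time $t$ is $\mathsf T_t$ applied to the error at time $t^-$, plus the new noise. Unrolling gives at most $J$ noise vectors, each multiplied by a matrix of norm at most $1+4J$. Finally, $\max_t\|Z_t\|\lesssim\sqrt d$ with high probability.
\end{proof}

\subsection{The heavy sum}

Let $f_t=h_t\phi_t$, so that $\|f_t\|\le2$. Call record $i$ \emph{touched} by time $t$ if $h_u(X_i)=1$ for some $u\le t$. Let $b_t$ be the number of touched records.

\begin{lemma}\label{lem:heavy}
There is an $(\eps/4,\delta/4)$-DP interactive mechanism such that, with high probability, for all $t\le T_0$,
\[
\|\widehat{\mathsf H}_t-f_t(D)\|\lesssim\sqrt{b_t\sqrt d/\eps}+\sqrt d/\eps.
\]
There is also a polynomial-time mechanism with the same guarantees, except for an additional error term $T_0/\eps$.
\end{lemma}

\begin{proof}
Both mechanisms run in phases with capacities $B=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. A phase ends after $c_B$ updates, with $c_B$ specified below. If the last phase ends, all later answers are zero. We show that, with high probability, a phase cannot end while $b_t\le B$. Consequently $B\le2\max\{1,b_t\}$ at all times.

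\medskip\noindent\textbf{First mechanism.}
We use two published facts.

Kashin's representation \citep{lv10} gives, for every $p$, a $p\times2p$ matrix $\mathsf U$ of operator norm $1$ such that each $v\in\R^p$ equals $\mathsf Ua$ for some $a$ with $\|a\|_\infty\le C\|v\|/\sqrt p$. Apply it to every $f_t(x)$, with $p=d+1$. This replaces $f_t$ by $2p$ scalar queries $\cX\to[-1,1]$ that vanish wherever $f_t$ does. Answering each within $\tau$ determines $f_t(D)$ within $C\tau$.

The sparse vector mechanism \citep[Section~3.6]{dr14} compares adaptively chosen statistics of sensitivity $2$ with a threshold, and halts after $c_B$ reports of ``above.'' Divide the budget $(\eps/4,\delta/4)$ equally among the phases. For $\operatorname{poly}(n)$ comparisons, with high probability every report is correct up to an error $\kappa\sqrt{c_B}/\eps$ in the threshold, where $\kappa$ is a logarithmic factor.

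Put $l=\log|\cX|$ and
\[
\tau_B=4\sqrt{\kappa B\sqrt l/\eps}+4\kappa/\eps,\qquad
a_B=\frac{\tau_B}{2B},\qquad c_B=\lfloor2l/a_B^2\rfloor+1.
\]
Then $\kappa\sqrt{c_B}/\eps\le\kappa(\sqrt{8l}\,B/\tau_B+1)/\eps\le\tau_B/2$.

A phase starts with the uniform distribution $\pi$ on $\cX$. Given a scalar query $f$, compare $\varsigma(f(D)-B\E_\pi f)$ with $\tau_B$ for $\varsigma=+1$ and then $\varsigma=-1$. If both reports are ``below,'' answer $B\E_\pi f$. On a report of ``above,'' update $\pi\propto\pi e^{\varsigma a_Bf}$ and ask $f$ again. Privacy follows by composition over phases. On the good event each answer has error at most $3\tau_B/2$.

Suppose $b_t\le B$. Let $\pi^*$ put mass $1/B$ on each record touched by time $t$, and the remaining mass on $*$. Then $B\E_{\pi^*}f=f(D)$ for every query asked so far. By Hoeffding's lemma, each update of the current phase has lowered $\mathrm{KL}(\pi^*\|\pi)$ by
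\[
\varsigma a_B\E_{\pi^*}f-\log\E_\pi e^{\varsigma a_Bf}
\ge\varsigma a_B(\E_{\pi^*}f-\E_\pi f)-a_B^2/2\ge a_B^2/2.
\]
The divergence starts at no more than $l$, so there have been fewer than $c_B$ updates. The error bound follows from $B\le2\max\{1,b_t\}$ and $l\lesssim d$.

\medskip\noindent\textbf{Second mechanism.}
Maintain a subspace $V\subseteq\R^{d+1}$, initially $\{0\}$, with orthogonal projection $P$. For a large logarithmic factor $\kappa$, put
\[
\tau_B=12\sqrt{\kappa B\sqrt d/\eps}+16\kappa(\sqrt d+\sqrt{T_0})/\eps,\qquad
c_B=\lfloor64B^2/\tau_B^2\rfloor+1.
\]
In round $t$, add $(Y_{t-1},0)$ to $V$ and let $v=(I-P)f_t(D)$. Release $Pf_t(D)$ and $\|v\|$ with Gaussian noise of scale $C\sqrt{T_0\Lambda}/\eps$, in $V$ and $\R$ respectively. If the noisy norm is at most $\tau_B$, answer with the noisy projection. Otherwise perform an update: release $\hat v$, equal to $v$ plus Gaussian noise in $V^\perp$ of scale $C\Lambda\sqrt{c_B}/\eps$. Add $\hat v$ both to the noisy projection, to form the answer, and to $V$. Lemma~\ref{lem:gauss} gives privacy.

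With high probability the following hold in all rounds. The noise in $V$ has norm $\lesssim T_0/\eps$, since $\dim V\le2T_0$. The scalar noise is at most $\tau_B/2$. At updates, $\|\hat v-v\|\le\kappa\sqrt{dc_B}/\eps\le\tau_B/8$. Every answer therefore has error $\lesssim\tau_B+T_0/\eps$.

Suppose the current phase has made updates at times $t_1,\dots,t_U\le t$. The normalized vectors $\hat v$ form an orthonormal system $e_1,\dots,e_U$. Since $\|v\|\ge\tau_B/2$ at an update, $\ip{f_{t_j}(D)}{e_j}\ge\tau_B/4$. Let $t(i)$ be the time at which record $i$ is first touched. For $t_j\ge t(i)$, the vector $\phi_{t_j}(X_i)-\phi_{t(i)}(X_i)$ lies in $V$ before update $j$, so it is orthogonal to $e_j$. Bessel's inequality and Cauchy--Schwarz give
\[
\frac{U\tau_B}4\le\sum_{i\text{ touched}}\ \sum_{j=1}^U|\ip{\phi_{t(i)}(X_i)}{e_j}|\le2b_t\sqrt U.
\]
So $U<c_B$ whenever $b_t\le B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:latch}}

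\begin{proof}
\textbf{Privacy.}
Rounding acts on each record separately, and only Steps~3 and~4 read the bank. Replace $D$ by a neighbor first in Step~3 and then in Step~4, as in the hybrid argument of \citet{vw21}. In each replacement, the rest of the algorithm is an adaptive analyst interacting with one $(\eps/4,\delta/4)$-DP mechanism. The output is thus $(\eps/2,(1+e^{1/4})\delta/4)$-DP, and hence $(\eps,\delta)$-DP.

\medskip\noindent\textbf{Accuracy.}
Work on the good events of Lemmas~\ref{lem:light} and~\ref{lem:heavy}, with the rounded bank. Rounding moves each memory by at most $1/n\le\eta$. The memories replaced by $*$ could never be active, because $\|Y_t\|\le2T_0$.

Suppose round $t$ is executed and $\|Y_u-\bar X_{S_u}\|\le\eta$ for $u<t$. The algorithm has not stopped, so Proposition~\ref{prop:switch} applies. It gives $|S_t|\ge m/2$ and $b_t\le|S_t|/(K\eta)$. Also $b_t=0$ if $K=T_0$. The error $E_t$ of $(\hat u,\hat a)$ therefore satisfies
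\[
\frac{E_t}{|S_t|}\lesssim\lambda\sqrt K+\mathbf 1\{K<T_0\}\sqrt{\frac\lambda{K\gamma}}
\le2\lambda\sqrt K\lesssim e_T(\gamma).
\]
The middle step uses $K^2\ge1/(\lambda\gamma)$ when $K<T_0$.

The logarithmic factors here do not depend on $A$, while $e_T(\gamma)\le\alpha_T\le\gamma/A$. For large $A$ we get $6E_t/|S_t|\le\eta$ and $\hat a\ge|S_t|/2\ge1$. Since $\|\bar X_{S_t}-Y_{t-1}\|\le2$ and projection is nonexpansive,
\[
\|Y_t-\bar X_{S_t}\|\le\frac{3E_t}{\hat a}\le\frac{6E_t}{|S_t|}\le\eta.
\]
This closes the induction.

If $T_0<T$, round $T_0$ is never reached, since Proposition~\ref{prop:switch} would give $|S_{T_0}|>n$. So a stop at time $t<T$ occurs only when $\|Y_t-Y_{t-1}\|\le3\eta$. For the original bank, $S_t$ is a $4\eta$-gate at $Y_{t-1}$. At such a stop it is also a $7\eta$-gate at $Y_t$, and it serves for all later times. Finally, $7\eta\le\gamma/2$, and undoing the rounding moves each mean by at most $1/n\le\lambda\le\min\{\eta,e_T(\gamma)\}$.

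If $d\ge\min\{T,\gamma^{-2}\}^2$, then $T_0\lesssim\sqrt d$. The second mechanism of Lemma~\ref{lem:heavy} then gives the same bound in polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{app:lower}

\subsection{Upper bounds}

For (i), apply Theorem~\ref{thm:latch} with $\gamma=A\alpha_T$. If this value exceeds $1/2$, use $\be\le1$ instead. For (ii), combine Theorem~\ref{thm:latch} with Proposition~\ref{prop:shadow}(ii). We always have $\|Y_t\|\le2T_0$, and the good event is nonempty, so $\|z_t\|\le2T_0+1$. The failure event thus contributes at most $n^{-10}(4T_0+1)^2\lesssim\lambda^2$ to the risk.

\subsection{Fingerprinting and the one-step bound}\label{app:one}

Let $d/2\le d'\le d$ and $n_0=2\lfloor\sqrt{d'}/(40\eps)\rfloor$. Since $d\ge C_0\log n$, the integer $n_0$ is positive and $c\lambda m\le n_0\le\lambda m/20$. The \emph{fingerprinting prior} draws $\vartheta$ uniformly from $[-1,1]^{d'}$. It then draws $u_1,\dots,u_{n_0}\in\{\pm1\}^{d'}$ with independent entries and mean $\vartheta$. Let $\bar u$ be their average. The next lemma is standard \citep{dss15,bsu17}, and we prove it in the form we need.

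\begin{lemma}\label{lem:fp}
Under this prior, every $(\eps,\delta)$-DP estimator $\hat u\in[-1,1]^{d'}$ satisfies $\E\|\hat u-\bar u\|>\sqrt{d'}/10$.
\end{lemma}

\begin{proof}
Let $V_i=\ip{\hat u}{u_i-\vartheta}$. Differentiating the likelihood gives
\[
\E\Bigl[\hat u_j\sum_i(u_{ij}-\vartheta_j)\Bigm|\vartheta\Bigr]=(1-\vartheta_j^2)\,\partial_j\E[\hat u_j\mid\vartheta].
\]
Integration by parts yields $\sum_i\E V_i=2\E\ip\vartheta{\hat u}$. Since $\E\ip\vartheta{\bar u}=d'/3$, this is at least $(2/3-1/5)d'>0.4d'$ if the lemma fails.

Let $V_i'$ be $V_i$ with $\hat u$ computed after resampling row $i$. Then $\E V_i'=0$ and $\E|V_i'|\le\sqrt{d'}$. Both variables are bounded by $2d'$. Applying DP to the tails of their positive and negative parts gives $\E V_i\le\sinh(\eps)\sqrt{d'}+4d'\delta$. Since $n_0\delta\le1/20$, we get $\sum_i\E V_i\le0.06d'+0.2d'$, a contradiction.
\end{proof}

Take $d'=d$. Put $m$ memories at $q=0$, put $n_0$ memories at the points $u_i/(8\sqrt d)$, and put the rest at distance $3$. This bank lies in $\cD_{m,1/2}$, and
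\[
z_t=\frac{n_0}{8(m+n_0)}\cdot\frac{\bar u}{\sqrt d}\qquad(t\ge1).
\]
Let $\alpha_{\mathrm{one}}=n_0/(800(m+n_0))\ge c\lambda$. Suppose $\|Y_T-z_T\|\le\alpha_{\mathrm{one}}$ with probability at least $0.99$ on all these banks. Rescaling and clipping $Y_T$ would estimate $\bar u$ with mean error at most $0.03\sqrt d$, contradicting Lemma~\ref{lem:fp}. So the error exceeds $\alpha_{\mathrm{one}}$ with probability above $0.01$ on some bank. By Proposition~\ref{prop:shadow}(ii), all four minimax risks are at least $c\lambda^2$.

\subsection{The hard family}

We will prove the following statement.

\begin{proposition}\label{prop:hard}
Let $d\ge C_0\log n$ and $\alpha_T\le\gamma\le1/2$. There is $\alpha_*\le\gamma/2$ with $\alpha_*\gtrsim e_T(\gamma)$ such that every $(\eps,\delta)$-DP mechanism has
\[
\mathbb P\Bigl\{\max_{t\le T}\|Y_t-z_t\|>\alpha_*\Bigr\}>0.01
\]
on some bank in $\cD_{m,\gamma}$.
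\end{proposition}

The bank has three parts. \emph{Clock} memories lead the state along a curve on a sphere, and an \emph{anchor} supplies the energy for this motion. \emph{Payload} memories carry secrets and stay close to the retrieval boundary throughout. At each step the clock selects half of the payload by a majority function, and the next state reveals the sum of the selected secrets.

\paragraph{Size.}
Let
\[
K_*=(e_T(\gamma)/\lambda)^2=\min\{T,(\lambda\gamma)^{-1/2},\gamma^{-2}\}.
\]
Since $e_T(\gamma)\le\gamma$, we have
\begin{equation}\label{eq:kstar}
\gamma^2K_*\le1,\qquad \lambda K_*\le1,\qquad \lambda\gamma K_*^2\le1,\qquad \lambda^2K_*\le\gamma^2.
\end{equation}
The second inequality follows from the first and the last. Let $A_1$ be a large logarithmic factor and $k_0$ a large constant. In this appendix $K=2^k$, where $k$ is the largest odd integer with $2^k\le K_*/A_1$. If $k<k_0$, then $e_T(\gamma)\lesssim\lambda$, and Appendix~\ref{app:one} proves the proposition. We therefore assume $k\ge k_0$. Note that $2K\le T$ and $K\le m$, so $k\le C\log n$.

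\paragraph{The track.}
Let $W=\sqrt{32K}$, which is a power of two. Put $L=2W+1$ and $J=\log_2(8W)$. Define
\[
\omega_j=\frac{2^{-j}}{2W}\quad(0\le j\le J),\qquad \nu=\omega_J=\frac1{16W^2},\qquad
\mathbf c_s=(\cos\omega_js,\ \sin\omega_js)_{j=0}^J.
\]
\emph{Window $t$} is the set $\{t-W,\dots,t+W\}$. The mean of $\mathbf c_s$ over window $t$ is
\[
\bar{\mathbf c}_t=(\theta_j\cos\omega_jt,\ \theta_j\sin\omega_jt)_{j=0}^J,\qquad
\theta_j=\frac1L\sum_{|u|\le W}\cos\omega_ju\in[0.87,1].
\]
Thus $\|\bar{\mathbf c}_t\|$ does not depend on $t$, and
\[
\ip{\mathbf c_s}{\bar{\mathbf c}_t}=\sum_j\theta_j-\psi(s-t),\qquad
\psi(u):=\sum_j\theta_j(1-\cos\omega_ju).
\]
Let $g=\psi'(W+\frac12)$. The term $j=0$ gives $g\ge0.2/W$. The bound $\sum_j\omega_j^2\le1/(3W^2)$ gives $g\le0.35/W$. Define
\[
\chi_t(u)=\psi(u)-\psi(W+\tfrac12)-16gW\bigl(\sin\nu(t+u)-\sin\nu t\bigr).
\]

\begin{lemma}[The window advances]\label{lem:clock}
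Let $0\le t\le2K$, and let $u$ be an integer with $|u|\le W^2/8$. If $-W+1\le u\le W+1$, then $\chi_t(u)\le-g/4$. Otherwise $\chi_t(u)\ge g/4$. Moreover, $\chi_t(-W)\le3g/4$.
\end{lemma}

\begin{proof}
In this range $|\nu(t+u)|\le1/64$. The subtracted sine term therefore has derivative in $[0.999,1]\cdot g/W$ as a function of $u$. Also $\psi$ is even and $|\psi''|\le W^{-2}$. Expand $\psi$ at $W+\frac12$. For large $W$, the values of $\chi_t/g$ at
\[
u=-W,\quad -W+1,\quad W+1,\quad W+2
\]
are within $0.01$ of $\frac12,-\frac12,-\frac12,\frac12$, respectively.

On $[-2W,2W]$ we have $\psi''\ge0.87\cos(1)/(4W^2)$, while the sine term has second derivative $O(W^{-4})$. So $\chi_t$ is convex there, which proves the claim for $|u|\le2W$.

For $2W\le|u|\le W^2/8$, some $j$ has $\omega_j|u|\in[1,2]$. Hence $\psi(u)\ge0.87(1-\cos1)>0.39$. On the other hand $\psi(W+\frac12)\le0.18$, and the sine term is at most $gW/8\le0.05$ in absolute value. Thus $\chi_t(u)\ge0.16\ge g/4$.
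\end{proof}

\paragraph{Addresses.}
Let $\cQ=\{\pm k^{-1/2}\}^k$, and let $\cQ_+$ be the half with positive first coordinate. Since $k$ is odd, $|\ip vw|\ge1/k$ for all $v,w\in\cQ$. Put $o_s=0$ for odd $s$, and let $j\mapsto o_{2j}$ be a $K$-periodic enumeration of $\cQ$. Each $o_s-o_{s-1}$ is a unit vector, and
\[
w_t:=\sum_{|s-t|\le W}(o_s-o_{s-1})=o_{t+W}-o_{t-W-1}\in\cQ.
\]
The vectors $w_0,w_2,\dots,w_{2K-2}$ enumerate $\cQ$.

\paragraph{Masses and scales.}
Let $d'=d-2J-k-4\ge d/2$, with $n_0$ as in Appendix~\ref{app:one}. Let $N$ be the least even integer with $NL\ge2m$. The active count will always be
\[
m'=2NL+Kn_0/2\in[4m,9m].
\]
Here we used $L\le m$ and $Kn_0\le m$. Put $a=NL/m'\in[1/3,1/2]$ and
\[
\rho=\frac1{20\sqrt k},\qquad h=\frac{a\rho}{20L},\qquad \Gamma=3\gamma,\qquad
\tau=\frac{k\Gamma}h,\qquad p=\frac{Kn_0}{m'},\qquad \zeta_0=\frac{\rho n_0\sqrt{Kk}}{m'}.
\]
We have $h\approx K^{-1/2}$, $\tau\approx\gamma\sqrt K$, $p\approx\lambda K$ and $\zeta_0\approx\lambda\sqrt K$, with factors independent of $A_1$. For large $A_1$, the four inequalities in \eqref{eq:kstar} give, in the same order,
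\begin{equation}\label{eq:cond}
\tau\le\frac\rho{20},\qquad p\le\frac1{12k},\qquad p\tau\le\frac h{8k},\qquad \zeta_0\le\Gamma.
\end{equation}
In particular, $\Gamma\le\rho h/20\le\rho^2/(1600W)$.

Let $\mathbf e$ be the unit vector of the track coordinate $\sin\nu s$, and put $b=16gW/\theta_J<7$. One clock group, $s_*=2K-W$, will act as a brake that stops the state at the end of the track. For this purpose put $\sigma=\rho\sqrt{gL}\le\rho$ and $\sigma'=a\sigma/(2L)$, so that $2\sigma\sigma'=a\rho^2g$. Finally, let
\[
R_0^2=a^2\rho^2\|\bar{\mathbf c}_0\|^2+h^2+\sigma'^2.
\]

\paragraph{The bank.}
Split $\R^d$ into blocks of dimensions $2J+2$, $k$, $1$, $d'$ and $1$. There is one clock group for each integer $s\in[-W,2K+W]$, and one payload group for each $v\in\cQ$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
group&size&track&address&brake&secret&height\\
\midrule
anchor&$NL$&$\rho b\mathbf e$&$0$&$-\sigma/(2L)$&$0$&$0$\\
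clock $s$&$N$&$\rho(\mathbf c_s-b\mathbf e)$&$\frac\rho{20}(o_s-o_{s-1})$&$\sigma\mathbf 1\{s=s_*\}$&$0$&$\pm$\\
payload $v$&$n_0$&$0$&$\tau v$&$0$&$\rho u_{v,i}/\sqrt{d'}$&$\pm$\\
\bottomrule
\end{tabular}
\end{center}
For $v\in\cQ_+$, the secrets are $u_{v,1},\dots,u_{v,n_0}\in\{\pm1\}^{d'}$. For the other $v$ they are zero. In each clock or payload group, half the heights are positive and half are negative. Their magnitude is chosen so that payload memories have squared norm $1-R_0^2$, and memories in clock group $s$ have squared norm
\[
1-R_0^2+2a\rho^2\Bigl(\sum_j\theta_j-\psi(W+\tfrac12)-16gW\sin\nu s-\frac g2\mathbf 1\{s=s_*\}\Bigr).
\]
This is possible because these numbers lie in $[0.99,1.01]$, while the first four blocks together have norm at most $0.1$. The heights do not depend on the values of the secrets. Hence changing one secret changes one memory. We have used at most $Cm\sqrt K\le m^2\le n$ memories. Put the rest at a fixed point of norm $3$.

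For $v\in\cQ_+$ and $w\in\cQ$, define
\[
U_v=\frac1{n_0\sqrt{d'}}\sum_iu_{v,i},\qquad
\zeta(w)=\frac{\rho n_0}{m'}\sum_{v\in\cQ_+:\,\ip vw>0}U_v.
\]
Call the secrets \emph{balanced} if $\|\zeta(w)\|\le\zeta_0$ for every $w\in\cQ$.

\subsection{The clean trajectory}

For $0\le t\le2K$, a \emph{state of type $t$} is a point
\[
z=(a\rho\bar{\mathbf c}_t,\ hw_t+\xi,\ \pm\sigma',\ \zeta,\ 0),\qquad \|\xi\|\le p\tau,\quad\|\zeta\|\le\zeta_0,
\]
where the sign is $+$ exactly when $s_*$ lies in window $t$. Let $q$ be the state of type $0$ with $\xi=0$ and $\zeta=0$. It does not depend on the secrets, and a translation moves it to any prescribed query.

\begin{lemma}\label{lem:traj}
Suppose the secrets are balanced and $z$ has type $t$. Then $\bigl|\|X_i-z\|-1\bigr|>\gamma$ for every $i$. The point $\Phi_D(z)$ has type $\min\{t+1,2K\}$, and its secret block is $\zeta(w_t)$.
\end{lemma}

\begin{proof}
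We have $\|z\|\le0.1$. So the anchor is within distance $0.2$ of $z$, and the padding is at distance at least $2.9$. By \eqref{eq:cond}, $\|\xi\|\le h$ and
\[
\bigl|\|z\|^2-R_0^2\bigr|\le3hp\tau+\zeta_0^2\le\Gamma/4+\zeta_0^2\le\Gamma.
\]

\emph{Payload.} For $x$ in payload group $v$, expanding the square and using \eqref{eq:cond} gives
\[
\Bigl|\|x-z\|^2-1+2\tau h\ip v{w_t}\Bigr|\le\Gamma/4+2p\tau^2+\zeta_0(\zeta_0+2\rho)\le\Gamma.
\]
Since $|2\tau h\ip v{w_t}|\ge2\Gamma$, the memory is active exactly when $\ip v{w_t}>0$. In both cases $\bigl|\|x-z\|^2-1\bigr|\ge\Gamma$.

\emph{Clock.} For $x$ in clock group $s$, the choice of $\|x\|^2$ and the identity $b\ip{\mathbf e}{\bar{\mathbf c}_t}=16gW\sin\nu t$ give
\begin{align*}
\|x-z\|^2-1={}&2a\rho^2\Bigl(\chi_t(s-t)-g\,\mathbf 1\{s=s_*,\ |s_*-t|\le W\}\Bigr)\\
&+\bigl(\|z\|^2-R_0^2\bigr)-\frac\rho{10}\ip{o_s-o_{s-1}}{hw_t+\xi}.
\end{align*}
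Here $|s-t|\le2K+W\le W^2/8$, so Lemma~\ref{lem:clock} applies.

If $t<2K$, the large parenthesis is at most $-g/4$ on window $t+1$ and at least $g/4$ elsewhere. The indicator causes no exception, because $s_*$ lies in window $t+1$ whenever it lies in window $t$. If $t=2K$, there is no group $t+W+1$, and the parenthesis at $s=s_*=t-W$ is at most $3g/4-g$. So the same conclusion holds with window $2K$.

The first line thus has absolute value at least $a\rho^2g/2\ge\rho^2/(30W)$. The second has absolute value at most $\Gamma+\rho h/5\le\rho^2/(320W)$. Hence the active clock groups form window $t'=\min\{t+1,2K\}$, and again $\bigl|\|x-z\|^2-1\bigr|\ge\Gamma$.

For both kinds of memory $\|x-z\|<2$, so $\bigl|\|x-z\|-1\bigr|>\Gamma/3=\gamma$.

\emph{The next state.} The active set consists of the anchor, $L$ clock groups and $K/2$ payload groups, so it has $m'$ members. The heights cancel, and the anchor cancels the offsets $-\rho b\mathbf e$. The track block of the mean is $a\rho\bar{\mathbf c}_{t'}$. Its address block is $hw_{t'}$ plus a payload term of norm at most $p\tau$. Its brake block is $(N\sigma/m')(\mathbf 1\{|s_*-t'|\le W\}-\frac12)=\pm\sigma'$, with the required sign. Its secret block is $\zeta(w_t)$.
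\end{proof}

The anchor alone gives $F_D(q)\ge0.96NL\ge m$. Balanced secrets therefore give a bank in $\cD_{m,\gamma}$, whatever the horizon. Its clean trajectory displays $\zeta(w)$ for every $w\in\cQ$, at known times before $2K\le T$.

\subsection{Reconstruction}

\begin{lemma}\label{lem:maj}
Every singular value of $H=(\operatorname{sgn}\ip vw)_{w,v\in\cQ_+}$ is at least $\sqrt{K/2}/k^2$.
\end{lemma}

\begin{proof}
The characters of odd degree form an orthogonal basis of the functions on $\cQ_+$. They are eigenvectors of $H$, with eigenvalues $(K/2)\widehat{\mathrm{Maj}}_k(S)$. Write $k=2l+1$ and $|S|=2i+1$. By \citet[Theorem~5.19]{od14},
\[
|\widehat{\mathrm{Maj}}_k(S)|=\binom li\binom{2l}{2i}^{-1}\cdot4^{-l}\binom{2l}l.
\]
Let $\mathsf h\le1$ be the binary entropy of $i/l$. Then $\binom li\ge2^{l\mathsf h}/(l+1)$ and $\binom{2l}{2i}\le2^{2l\mathsf h}$. Also $4^{-l}\binom{2l}l\ge1/k$. So the coefficient is at least $2^{-l}/k^2$. The claim follows from $K/2=4^l$.
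\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Put
\[
\alpha_*=\frac{\rho n_0\sqrt K}{300k^2m'}\approx\lambda\sqrt K\approx e_T(\gamma).
\]
Then $\alpha_*\le\zeta_0/300\le\gamma/2$. Suppose a private mechanism has maximum error at most $\alpha_*$ with probability at least $0.99$ on every bank in $\cD_{m,\gamma}$.

Draw the secrets from the fingerprinting prior, independently for each $v\in\cQ_+$. The $U_v$ are independent and centered, with norm at most $1$. A sum of $j$ such vectors has norm above $x$ with probability at most $2e^{-x^2/(2j)}$ \citep[Theorem~3.5]{pin94}. Take $j\le K/2$ and $x=\sqrt{Kk}$. By a union bound, the secrets are balanced except with probability $2^{k+1}e^{-k}\le0.01$.

For $w\in\cQ_+$,
\[
\zeta(w)-\zeta(-w)=\frac{\rho n_0}{m'}\sum_{v\in\cQ_+}H_{wv}U_v.
\]
Replace the left side by its estimate from the released trajectory, solve for $(U_v)$, and clip each coordinate to $[-1,1]/\sqrt{d'}$. Call the result $(\hat U_v)$. If the secrets are balanced and the mechanism is accurate, Lemma~\ref{lem:maj} gives
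\[
\Bigl(\frac2K\sum_{v\in\cQ_+}\|\hat U_v-U_v\|^2\Bigr)^{1/2}
\le\frac{k^2}{\sqrt{K/2}}\cdot\frac{2\alpha_*m'}{\rho n_0}\le0.01.
\]
In all cases $\|\hat U_v-U_v\|\le2$. So some $v$ satisfies $\E\|\hat U_v-U_v\|\le0.01+2\cdot0.02=0.05$.

Treat the secrets of the other groups as internal randomness. Then $\sqrt{d'}\,\hat U_v$ is an $(\eps,\delta)$-DP function of $u_{v,1},\dots,u_{v,n_0}$. This contradicts Lemma~\ref{lem:fp}.
\end{proof}

\paragraph{Conclusion.}
Proposition~\ref{prop:hard} gives the lower bound in Theorem~\ref{thm:path}(ii). For (i), first suppose $\alpha_T\le1/2$ and take $\gamma=\alpha_T$. By Proposition~\ref{prop:shadow}(ii), forward error above $\alpha_*$ forces $\be\ge\alpha_*\gtrsim e_T(\alpha_T)=\alpha_T$. If $\alpha_T>1/2$, then $\lambda>1/4$, and Appendix~\ref{app:one} suffices. \qed

\section{Proof of Theorem~\ref{thm:terminal}}

\begin{proof}
The lower bounds are in Appendix~\ref{app:one}. For the upper bounds we may assume $A\lambda\le1/2$. Otherwise the backward bound is trivial and the range of $\gamma$ is empty.

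\medskip\noindent\textbf{The mechanism.}
Let $T'=\min\{T,\lfloor c\lambda^{-2}/\Lambda\rfloor\}\le d$ and $\sigma=C\sqrt{T'\Lambda}/\eps$. Choose $c$ small enough that $16d\sigma^2\le m^2$. Let $\eta$ be a large logarithmic factor times $\sigma/m$. Then $\eta\lesssim\lambda$, and $\eta\le0.1$ for large $A$.

Start from $y_0=q=0$, $v_0=0$ and $S_0=\varnothing$. In round $t$, include $i$ in $S_t$ if $\|X_i-y_{t-1}\|^2-v_{t-1}\le1$. Exclude it if this quantity exceeds $1+2\eta$. Otherwise keep its previous status. With fresh standard Gaussians $\xi_t\in\R$ and $Z_t\in\R^d$, set
\[
\hat a_t=\max\Bigl\{\frac m4,\ |S_t|+\sigma\xi_t\Bigr\},\qquad
y_t=y_{t-1}+\frac{\sum_{i\in S_t}(X_i-y_{t-1})+\sigma Z_t}{\hat a_t},\qquad
v_t=\frac{d\sigma^2}{\hat a_t^2}.
\]
Run $\tau$ rounds, where $\tau=T$ if $T'=T$, and otherwise $\tau$ is a uniform integer in $(T'/2,T']$. In the last round use noise scale $\sigma/\sqrt{T'}$ instead of $\sigma$. Output the projection $Y_T$ of $y_\tau$ onto $\overline B_2(0,2T')$.

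We always have $v_t\le1$, so active memories satisfy $\|X_i-y_{t-1}\|\le2$. The status of a record depends only on that record and on earlier noisy values. Lemma~\ref{lem:gauss} therefore gives privacy.

\medskip\noindent\textbf{The exact means form a path.}
Consider a run with noise scale $\sigma$ in all $T'$ rounds. Its sets $S_1,\dots,S_\tau$ agree with those of the mechanism. Put $\mu_0=q$ and $\mu_t=\bar X_{S_t}$. If $|S_t|\ge m/2$, then
\begin{equation}\label{eq:hidden}
y_t-\mu_t=\Bigl(\frac{|S_t|}{\hat a_t}-1\Bigr)(\mu_t-y_{t-1})+\frac{\sigma Z_t}{\hat a_t},
\end{equation}
and the first term has norm at most $8\sigma|\xi_t|/m$. The vector $Z_t$ is independent of $\xi_t$ and of the past. Expand $\|X_i-y_t\|^2$. Use Gaussian tails for the cross term, together with $\bigl|\|Z_t\|^2-d\bigr|\lesssim\sqrt d$ and $\sigma\sqrt d\le m$. With high probability, for all $i$ and all such $t$,
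\[
\Bigl|\|X_i-y_t\|^2-v_t-\|X_i-\mu_t\|^2\Bigr|\le\frac\eta3\bigl(1+\|X_i-\mu_t\|\bigr).
\]
This also holds for $t=0$.

On this event, memories farther than $2$ from $\mu_t$ are excluded from $S_{t+1}$. For the others, the error above is at most $\eta$. So a memory enters $S_{t+1}$ only if $\|X_i-\mu_t\|^2\le1+\eta$, and it leaves only if $\|X_i-\mu_t\|^2>1+\eta$. Put
\[
G_t=\sum_{i\in S_t}\bigl(1+\eta-\|X_i-\mu_{t-1}\|^2\bigr)\le2|S_t|.
\]
Then $G_1\ge m$, and the identity \eqref{eq:move} gives $G_{t+1}\ge G_t(1+\|\mu_t-\mu_{t-1}\|^2/2)$. By induction $|S_t|\ge m/2$ throughout, and each $S_t$ is a $2\eta$-gate at $\mu_{t-1}$. Since $G_t\le2n$ and each step has length at most $2$,
\begin{equation}\label{eq:qv}
\sum_{t\le T'}\|\mu_t-\mu_{t-1}\|^2\le C\Lambda.
\end{equation}
Equation~\eqref{eq:hidden} with the smaller final noise gives $\|Y_T-\mu_\tau\|\lesssim\lambda$ with high probability.

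\medskip\noindent\textbf{Risk.}
If $T'=T$, use the path $(\mu_1,\dots,\mu_{T-1},Y_T)$. Otherwise follow $\mu_1,\dots,\mu_\tau$, repeat $\mu_\tau$, and end at $Y_T$. The set $S_\tau$ is a $(2\eta+\|\mu_\tau-\mu_{\tau-1}\|)$-gate at $\mu_\tau$. By \eqref{eq:qv}, the average of $\|\mu_\tau-\mu_{\tau-1}\|^2$ over $\tau$ is $\lesssim1/T'\lesssim\lambda^2$. Hence $\mathcal B_T^\star\lesssim\lambda^2$.

Now let $D\in\cD_{m,\gamma}$ with $\gamma\ge A\lambda$. Proposition~\ref{prop:shadow}(ii) gives $\mu_t=z_t$ for $t\le T'$. If $T'<T$, then \eqref{eq:qv} gives some $t\le T'/2$ with $\|z_t-z_{t-1}\|\le\gamma$. By the margin condition, $z_t$ is a fixed point. In either case $\mu_\tau=z_T$. The failure event contributes at most $n^{-10}(4T')^2\lesssim\lambda^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
Part (ii) follows from the concluding paragraph of Appendix~\ref{app:lower}, using the last sentence of Proposition~\ref{prop:shadow}(ii).

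For (i), let $q=0$ and $f(z)=\sum_ie^{-\|X_i-z\|^2}$. Then $f(q)\ge F_D(q)\ge m$ and $\Psi_D(z)=z+\nabla f(z)/(2f(z))$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log f(y)-\log f(z)\ge\|\Psi_D(z)-z\|^2-\|\Psi_D(z)-y\|^2.
\end{equation}
In particular, $\|\Psi_D(z)-z\|\le\sqrt{\log n}$ whenever $f(z)\ge1$. If $A\lambda>1$, the constant path therefore suffices. Assume $A\lambda\le1$.

Changing one record changes $f$ by at most $\sqrt2$ in the reproducing kernel Hilbert space of $e^{-\|z-z'\|^2}$. Let $\mathcal G$ be the smooth centered Gaussian process with this covariance. By \citet{hrw13}, releasing $\hat f=f+C\sqrt\Lambda\,\mathcal G/\eps$ is $(\eps,\delta)$-DP.

The processes $\mathcal G(z)$ and $\ip{\nabla\mathcal G(z)}u$, for $\|u\|=1$, have bounded variance. Their canonical metrics are at most a constant times the Euclidean metric. Dudley's bound and Gaussian concentration give, with high probability,
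\[
\sup_{\|z\|\le Cn^2}\bigl(|\mathcal G(z)|+\|\nabla\mathcal G(z)\|\bigr)\lesssim\sqrt d.
\]
On this event, $\hat\Psi(z)=z+\nabla\hat f(z)/(2\hat f(z))$ is within $\eta$ of $\Psi_D(z)$ at every point of this ball with $f(z)\ge m$. Here $\eta$ is a public number with $\lambda\le\eta\lesssim\lambda$ and $\eta\le1$.

Set $Y_t=\hat\Psi(Y_{t-1})$ if this moves the state by more than $3\eta$, and $Y_t=Y_{t-1}$ otherwise. By \eqref{eq:jensen}, each move raises $\log f$ by at least $3\eta^2$. So $f(Y_t)\ge m$ throughout, and there are at most $n\log n$ moves, each of length at most $1+\sqrt{\log n}$. The path therefore stays in the ball, and $\|Y_t-\Psi_D(Y_{t-1})\|\le4\eta$ for all $t$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(2023)]{aro23}
R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.

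\bibitem[Bhattacharjee and Auddy(2026)]{ba26}
A.~Bhattacharjee and A.~Auddy. Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675, 2026.

\bibitem[Bun et~al.(2014)]{buv14}
M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[Bun et~al.(2017)]{bsu17}
M.~Bun, T.~Steinke and J.~Ullman. Make up your mind: The price of online queries in differential privacy. \emph{SODA}, 2017.

\bibitem[Chan et~al.(2011)]{css11}
T.-H.~H. Chan, E.~Shi and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14, 2011.

\bibitem[Comaniciu and Meer(2002)]{cm02}
D.~Comaniciu and P.~Meer. Mean shift: A robust approach toward feature space analysis. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 24, 2002.

\bibitem[Dwork and Roth(2014)]{dr14}
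C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.

\bibitem[Dwork et~al.(2010)]{dnpr10}
C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem[Dwork et~al.(2015)]{dss15}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem[Feldman and Zrnic(2021)]{fz21}
V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.

\bibitem[Feldman et~al.(2017)]{fgv17}
V.~Feldman, C.~Guzm\'an and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.

\bibitem[Hall et~al.(2013)]{hrw13}
R.~Hall, A.~Rinaldo and L.~Wasserman. Differential privacy for functions and functional data. \emph{J. Mach. Learn. Res.}, 14, 2013.

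\bibitem[Hardt and Rothblum(2010)]{hr10}
M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.

\bibitem[Higham(2002)]{hig02}
N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem[Hoover et~al.(2025)]{hoo25}
B.~Hoover, Z.~Shi, K.~Balasubramanian, D.~Krotov and P.~Ram. Dense associative memory with Epanechnikov energy. \emph{NeurIPS}, 2025.

\bibitem[Huang et~al.(2018)]{hfs18}
K.~Huang, X.~Fu and N.~D. Sidiropoulos. On convergence of Epanechnikov mean shift. \emph{AAAI}, 2018.

\bibitem[Jain et~al.(2023)]{jai23}
P.~Jain, I.~Kalemaj, S.~Raskhodnikova, S.~Sivakumar and A.~Smith. Counting distinct elements in the turnstile model with differential privacy under continual observation. \emph{NeurIPS}, 2023.

\bibitem[Krotov and Hopfield(2016)]{kh16}
D.~Krotov and J.~J. Hopfield. Dense associative memory for pattern recognition. \emph{NeurIPS}, 2016.

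\bibitem[Lyu and Talwar(2024)]{lt24}
X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

\bibitem[Lyubarskii and Vershynin(2010)]{lv10}
Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inf. Theory}, 56, 2010.

\bibitem[Morse et~al.(1992)]{mmg92}
A.~S. Morse, D.~Q. Mayne and G.~C. Goodwin. Applications of hysteresis switching in parameter adaptive control. \emph{IEEE Trans. Autom. Control}, 37, 1992.

\bibitem[O'Donnell(2014)]{od14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pinelis(1994)]{pin94}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem[Qu and Shi(2026)]{qs26}
C.~Qu and Z.~Shi. BRACE: Differential privacy for dense associative memory with LSR energy. arXiv:2610.11218, 2026.

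\bibitem[Ramsauer et~al.(2021)]{ram21}
H.~Ramsauer et~al. Hopfield networks is all you need. \emph{ICLR}, 2021.

\bibitem[Vadhan and Wang(2021)]{vw21}
S.~Vadhan and T.~Wang. Concurrent composition of differential privacy. \emph{TCC}, 2021.

\end{thebibliography}

\end{document}
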